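# Overfitted Gaussian mixture imputation of normal data: a log n threshold for the number of components

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian mixtures with a common covariance matrix are flexible imputation models, but redundant components are usually expected to cost efficiency. We ask how many can be fitted when the data are in fact normal. The dimension $p\ge2$ is fixed, the data are missing at random, and the probability of a complete record is bounded below. We study global maximizers of the observed likelihood with $G$ components, whose means may range far beyond the data. If $G\le(\log n)^{1-\epsilon}$, all redundant components move into the tails, and the remaining component agrees with the normal maximum likelihood estimator up to $o_p(n^{-1/2})$. With unlimited imputation size, imputed means and proportions are then asymptotically equivalent to those from the normal model, simultaneously over $G$. If $G=(\log n)^{a+o(1)}$ with $a>1$, the fitted covariance matrix does not converge at any polynomial rate. The critical exponent is therefore one in every dimension $p\ge2$.

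## 1 Introduction

Imputation of multivariate missing data calls for a joint model. The parametric fractional imputation of Kim (2011) is often applied with a normal model. To guard against misspecification, Di Zio et al. (2007) and Sang and Kim (2018) used Gaussian mixtures instead. Sang and Kim give all components one unknown covariance matrix and allow the number of components $G$ to grow with the sample size. They select $G$ by an information criterion, on the ground that an unnecessarily large $G$ may inflate the variance. This raises a question. If the normal model was adequate all along, how large can $G$ be before the mixture fit departs from the normal fit?

The theory for bounded component means suggests that $G=2$ is already too large. Overfitted mixtures have slow rates (Chen, 1995; Ho and Nguyen, 2016), and the minimax rate for an unknown common variance is $n^{-1/(2G)}$ (Wu and Yang, 2020). For strongly identifiable mixtures on a compact parameter space, Le et al. (2026) showed that the overfitted maximum likelihood estimator has a generally non-Gaussian limit. Pointwise root-$n$ rates can be recovered with a different estimator (Heinrich and Kahn, 2018), and suitable priors empty the redundant components (Rousseau and Mengersen, 2011). Zhang and Volgushev (2026) and Han et al. (2026) studied how the nonparametric maximum likelihood estimator adapts to a finite mixture when the kernel is known and the means are bounded. Under nonmonotone missingness, Chérief-Abdellatif and Näf (2026) and Zou et al. (2026) obtained rates for density estimation.

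The EM algorithm used for imputation does not bound the means, and this changes the problem. Hartigan (1985) found that the likelihood ratio for one extra univariate component then diverges. It grows like $\log\log n$, because the extra component fits a chance excess of observations in the tail (Bickel and Chernoff, 1993; Liu and Shao, 2004). The test consequently has no power against contiguous alternatives (Hall and Stewart, 2005; Azaïs et al., 2006). Jiang and Zhang (2019) bounded the corresponding nonparametric likelihood ratio for known variance. These papers are the closest to ours, and the idea of a component that escapes to the tail is theirs. They do not treat a growing number of components sharing an unknown covariance matrix.

In this paper we locate the threshold for normal data in dimension $p\ge2$, missing at random with a complete-case probability bounded below. With up to $(\log n)^{1-\epsilon}$ components, the global maximum of the likelihood reproduces the normal fit to first order. With $(\log n)^{a}$ components and $a>1$, it does not.

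The threshold comes from a competition between two uses of a spare component. In the tail, it gains order $\log\log n$ in log-likelihood, which is more than it can gain in the centre. Alternatively, about $\log n$ components placed on a line can conceal a substantial reduction of the covariance matrix along that line. The narrower kernel lets all the other components fit the noise better. This second use pays only when many more than $\log n$ components are available.

The paper is organized as follows. Section 2 introduces the model. Section 3 states the main results, and Section 4 extends them to a known covariance matrix and to local departures from normality. Section 5 gives concluding remarks. All proofs are in the Appendix.

## 2 Basic Setup

Let $(Y_i,R_i)$, $i=1,\dots,n$, be independent copies of $(Y,R)$. Here $Y\in\mathbb R^p$, and $R\subseteq\{1,\dots,p\}$ is the set of observed coordinates. We observe $R_i$ and $Y_{i,obs}$. The imputation model is
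$$f(y)=\sum_{g=1}^G\alpha_g\,\phi(y;\mu_g,\Sigma),\qquad \alpha_g\ge0,\quad\sum_g\alpha_g=1,$$
where $\phi(\cdot\,;\mu,\Sigma)$ is the normal density. To have a compact parameter space, we impose only the loose bounds
$$|\mu_g|\le n,\qquad n^{-1}I\preceq\Sigma\preceq nI .$$
Let $\hat f_G$, with parameters $(\hat\alpha_g,\hat\mu_g,\hat\Sigma)$, be any global maximizer of the observed log-likelihood $\sum_i\log f(Y_{i,obs})$. We label the heaviest component first. For $G=1$ we write the maximizer as $(\tilde\mu,\tilde\Sigma)$.

As the number of imputed values tends to infinity, the fractionally imputed estimator of $E\{U(Y)\}$ becomes
$$\bar U_G=\frac1n\sum_{i=1}^nE\{U(Y)\mid Y_{i,obs};\hat f_G\}.$$
Thus $\bar U_1$ is the parametric fractional imputation estimator under the normal model.

## 3 Asymptotic theory

We use the following assumptions.

- (*A1*) The dimension $p\ge2$ is fixed, and $Y\sim N(\mu^o,\Sigma^o)$ with $\Sigma^o$ nonsingular.
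- (*A2*) The data are missing at random: $\mathrm{pr}(R=r\mid Y=y)=\pi_r(y_r)$ for every pattern $r$.
- (*A3*) The probability of a complete record given $Y=y$ is at least a constant $\pi_*>0$.

The functions $\pi_r$ are unknown and need only be measurable. The patterns need not be monotone.

**Theorem 3.1.** *Assume (A1)–(A3) and fix $\epsilon\in(0,1)$. There are $\gamma,C>0$ such that, with probability tending to one, the following holds for every $G\le(\log n)^{1-\epsilon}$ and every maximizer $\hat f_G$:*
$$|\hat\mu_1-\tilde\mu|+\|\hat\Sigma-\tilde\Sigma\|+\sum_{g\ge2}\hat\alpha_g\le n^{-1/2}\exp\{-(\log n)^\gamma\}.$$
*Moreover, each component $g\ge2$ has positive weight and satisfies $(\log n)^\gamma\le|\hat\mu_g|\le C(\log n)^{1/2}$.*

In particular, $(\hat\mu_1,\hat\Sigma)$ is asymptotically normal and efficient in the normal model. No penalty, prior or merging step is involved.

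**Corollary 3.2.** *Under the same assumptions, for every fixed $k$,*
$$\max_{G\le(\log n)^{1-\epsilon}}\ \sup_{U:\ |U(y)|\le(1+|y|)^k}|\bar U_G-\bar U_1|=o_p(n^{-1/2}).$$

The corollary covers means, covariances and proportions. It also covers estimating functions $U(\theta;y)$ with a common polynomial envelope, uniformly in $\theta$. Because it is simultaneous in $G$, it applies to every data-driven choice of $G$ in this range.

The next theorem shows that the exponent in Theorem 3.1 cannot be increased.

**Theorem 3.3.** *Assume (A1)–(A3), and let $G=G(n)$ satisfy $\log G/\log\log n\to a\in(1,\infty)$. For every $c>0$, with probability tending to one, every maximizer satisfies*
$$\|\hat\Sigma-\Sigma^o\|>n^{-c}.$$

Thus $\hat\Sigma$ passes from full efficiency to no polynomial rate as $G$ crosses $(\log n)^{1+o(1)}$.

## 4 Extension

For $p\ge3$, the threshold is caused by estimation of $\Sigma$. The tails themselves have room for more components.

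**Proposition 4.1.** *Assume (A1)–(A3). If $\Sigma$ is fixed at $\Sigma^o$ in all fits, then Theorem 3.1 and Corollary 3.2 hold for $G\le(\log n)^{p/2-\epsilon}$.*

**Remark 1.** Below the threshold, the extra components also give no protection against local misspecification. Consider sampling from
$$(1-\tau n^{-1/2})N(\mu^o,\Sigma^o)+\tau n^{-1/2}N(x,\Sigma^o),\qquad\tau>0.$$
These laws are contiguous to the normal law, so Corollary 3.2 still holds. The correctly specified two-component estimator therefore has the same limiting bias as the misspecified normal estimator.

For example, let $p=2$, let $y_1$ be always observed, and let $y_2$ be observed with probability $\pi(y_1)$. Write $m$ for the linear regression of $y_2$ on $y_1$. The normal estimator of $E(y_2)$ has influence function
$$m(y_1)-\mu_2^o+1(2\in R)\,c(y_1)\{y_2-m(y_1)\}$$
for an affine function $c$. By Le Cam's third lemma, its limiting bias on the root-$n$ scale is $\tau\{x_2-m(x_1)\}E_x(\pi c-1)$, where $E_x$ refers to $N(x,\Sigma^o)$. This vanishes for all $x$ only if $\pi c=1$ almost everywhere, which forces $\pi$ to be constant.

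## 5 Discussion

Under (A1)–(A3), almost $\log n$ redundant components leave the imputed estimators unchanged to first order. Polynomially more than $\log n$ destroy the root-$n$ consistency of the fitted covariance matrix. The equivalence is pointwise, as Remark 1 illustrates, so it does not conflict with minimax lower bounds.

The results have several limits. Theorem 3.3 concerns $\hat\Sigma$, and we have not shown that any particular $\bar U_G$ loses efficiency above the threshold. We treat a normal population, not a population with several true components. We study global maximizers, whereas EM may stop at a local one. Finally, the effect is driven by $\log\log n$, and we make no claim about moderate sample sizes.

## Appendix

### A. Notation and preliminary results

Write $L=\log n$ and $\lambda=\log L$. Throughout, $G$ is bounded by a fixed power of $L$, and $\eta\in(0,1/8)$ is a small constant. Constants $c,C$ may change from line to line. A quantity is *negligible* if it is $O(L^{-A})$ for every $A$. Random statements hold with probability tending to one, simultaneously for all the maximizers considered. We drop the hats from fitted parameters.

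After an affine change of variables, $Y$ has the standard normal density $\phi$. A record is $O=(R,\Pi_RY)$, where $\Pi_r$ is the orthogonal projection on a subspace $S_r$. This subspace is proper unless $r$ is complete. Let $\phi_r$ be the standard normal density on $S_r$.

Let $P$ be the law of $O$, let $P_n$ be the empirical law, and put $\mathbb G_n=\sqrt n(P_n-P)$. The norms of $L^2(P)$ and $L^2(\phi)$ are $\|\cdot\|$ and $\|\cdot\|_\phi$. By (A2), $\bar F=E\{F(Y)\mid O\}$ is obtained by Gaussian integration over $S_R^\perp$. By (A3),
$$\pi_*^{1/2}\|F\|_\phi\le\|\bar F\|\le\|F\|_\phi .$$

Put $\rho_f=\overline{f/\phi}$. For a single component we write $\rho_{\mu,\Sigma}$, and
$$\rho_\mu=\rho_{\mu,I}=\exp(\mu\cdot\Pi_RY-|\Pi_R\mu|^2/2).$$
Up to a constant, the observed log-likelihood is $\ell_n(f)=nP_n\log\rho_f$. Define $h(f)^2=P(\sqrt{\rho_f}-1)^2$, which is at least $\pi_*\int(\sqrt f-\sqrt\phi)^2$.

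The set $\mathcal O=\{|\Pi_RY|^2\le2L+2p\lambda\}$ has $P(\mathcal O^c)=o(1/n)$, so it contains the sample. On it, $n\phi_R\ge cL^{-p}$. The function $\psi(x)=x^2/(1+x)$ is convex and increasing on $[0,\infty)$, with $t\psi(x)\le\psi(tx)\le t^2\psi(x)$ for $t\ge1$.

We use three standard tools.

**(T1)** Let functions $g_\tau$ vanish off $\mathcal O$. Suppose that $\tau$ ranges over a subset of $[-n^C,n^C]^d$ with $d\le L^C$, and that $\tau\mapsto g_\tau$ is $n^C$-Lipschitz in supremum norm. Bernstein's inequality and a union bound over a net give, for all $\tau$,
$$n|(P_n-P)g_\tau|\le L^{C'}(\sqrt n\|g_\tau\|+\|g_\tau\|_\infty)+n^{-1}.$$
On $\mathcal O$, $\rho_f$ is bounded by $n^C$ and is $n^C$-Lipschitz in its parameters.

**(T2)** Let $W$ be a deterministic space of functions with $\dim W\le L^C$, on which $\|g\|_{L^4(P)}\le n^{o(1)}\|g\|$. Chebyshev's inequality gives $|P_ng^2-Pg^2|\le n^{-1/3}\|g\|^2$ on $W$. Also, $\mathbb G_n$ on $W$ can be coupled, within $n^{-1/7}$ in operator norm, to a Gaussian linear functional with the same covariance.

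The coupling is Yurinskii's (Pollard, 2002, Chapter 10). It states that a sum of independent centred vectors $X_i\in\mathbb R^d$ is within $3t$ of such a Gaussian vector, except with probability at most $CB(1+|\log B|/d)$, where $B=dt^{-3}\sum_iE|X_i|^3$.

**(T3)** Let $H_j$ be the orthonormal Hermite polynomials. The representation $\mathrm{He}_k(y)=E(y+\mathrm iZ)^k$ gives
$$|H_j(y)|\le\exp(|j|/2+|j|^{1/2}|y|).$$
Hence a polynomial $q$ of degree $d\le L$ has $\sup_{\mathcal O}|\bar q|\le L^Ce^{C\sqrt{dL}}\|q\|_\phi$. By Gaussian hypercontractivity, $\|q\|_{L^4(\phi)}\le3^{d/2}\|q\|_\phi$.

Let $N$ be an even integer with $N\sim L/\sqrt\lambda$, and let $\mathcal V$ be the space of polynomials of degree at most $pN$. Then (T2) applies to $\{\bar q:q\in\mathcal V\}$.

The first part of the next lemma is the usual entropy argument for mixtures; compare Ghosal and van der Vaart (2001).

**Lemma A.1.** *Every maximizer has $h(\hat f_G)^2\le L^C/n$. If also $\|\Sigma-I\|\le1/2$, then $|\mu_g|\le C\sqrt L$ whenever $\alpha_g>0$.*

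*Proof.* The function $g=\log\{(1+\rho_f)/2\}1_{\mathcal O}$ satisfies $|g|\le CL$, $\|g\|\le2h(f)$ and $Pg\le-ch(f)^2+1/n$. At a maximizer, $\ell_n\ge\ell_n(\phi)=0$, so $P_ng\ge0$ by concavity. Then (T1) gives $nh^2\le L^C(\sqrt n\,h+1)$, which proves the first claim.

For the second, use the original coordinates, in which all observed values are bounded by $\tau_0=C\sqrt L$. Suppose some $|\mu_{gj}|>M^p\tau_0$, where $M$ is a large constant. By the pigeonhole principle, there is $\tau\ge\tau_0$ such that no $|\mu_{gj}|$ lies in $(\tau,M\tau]$ and some exceed $M\tau$. Set the latter coordinates to zero.

For a record that contains one of them, the Mahalanobis distance to $\mu_g$ falls from at least $c(M-1)\tau$ to at most $C\tau$. Other records are unaffected. There is a complete record, so the likelihood strictly increases, a contradiction. ∎

The next lemma counts the components needed to conceal a change of covariance. It adapts the trigonometric moment matrix argument of Ma et al. (2025).

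**Lemma A.2.** *Let $f$ have at most $K$ components and covariance $I-\Delta$, with $\int|f-\phi|\le n^{-2/5}$. Let $\delta_1,\dots,\delta_p$ be the eigenvalues of $\Delta$, and put $\delta=\max_i|\delta_i|$.*

*(a) If $K\le L^{1-\epsilon}$, then $\delta\le\exp(-L^{\epsilon/2})$.*

*(b) Suppose $\delta\le\exp(-L^\kappa)$ for a fixed $\kappa\in(0,1)$. Put $D_i=\lceil4L/\log(1/|\delta_i|)\rceil$, with $D_i=1$ if $\delta_i=0$. Then $\prod_iD_i\le(100p)^pK$.*

*Proof.* Let $A(t)=\sum_g\alpha_ge^{\mathrm it\cdot\mu_g}$. Comparing characteristic functions gives
$$|A(t)e^{-t^T(I-\Delta)t/2}-e^{-|t|^2/2}|\le n^{-2/5}.$$
Since $|A|\le1$, we get $\delta_i\ge-Cn^{-2/5}$. It follows that $|A(t)-e^{-t^T\Delta t/2}|\le Cn^{-2/5}$ for $|t|^2\le p$.

Choose integers $m_i\ge0$, with $m_i=0$ if $\delta_i\le0$. In the eigenbasis, let $t,t'$ range over the grid $\prod_i\{0,1/m_i,\dots,1\}$, where a factor with $m_i=0$ is $\{0\}$. The matrix $\{A(t-t')\}$ has rank at most $K$. The matrix $\{e^{-(t-t')^T\Delta(t-t')/2}\}$ is a Kronecker product. Its $i$th factor has quadratic form $E|\sum_{k=0}^{m_i}c_ke^{\mathrm ik\sqrt{\delta_i}Z/m_i}|^2$, with $Z\sim N(0,1)$.

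Nazarov's (1994) inequality states that $\sum_k|c_k|\le(C/|E|)^m\sup_E|\sum_{k=0}^mc_kz^k|$ for every measurable subset $E$ of the unit circle. Apply it to a half of the arc $|\arg z|\le\sqrt{\delta_i}/m_i$ on which the polynomial is smallest. This bounds the least eigenvalue of the $i$th factor below by $(c\delta_i/m_i^2)^{m_i}$. Consequently,
$$\prod_i(m_i+1)>K\quad\Longrightarrow\quad\prod_{i:\,m_i>0}(c\delta_i/m_i^2)^{m_i}\le Cn^{-2/5}\prod_i(m_i+1).\tag{1}$$

For (a), take one $m_i$ equal to $K$ and the others zero. For (b), take $m_i=\lfloor D_i/(100p)\rfloor$, which is zero when $\delta_i\le0$. The product on the left of the last inequality in (1) is then at least $\prod_i\delta_i^{2m_i}\ge n^{-0.16}$. That inequality fails, so $\prod_i(m_i+1)\le K$. ∎

The following is a version of Hartigan's construction with many components.

**Lemma A.3.** *Fix $t>0$. Let $L^{-C}\le\sigma\le1$ satisfy $\sigma^{-1}L^{p/2-2p\eta-t}\ge L^\eta$, and put $\Sigma_\sigma=\mathrm{diag}(\sigma^2,1,\dots,1)$. There is a random subset $\mathcal X$ of the lattice $\sigma L^\eta\mathbb Z\times(L^\eta\mathbb Z)^{p-1}$, contained in $\{L^\eta\le|x|\le L^{1/2-\eta}\}$, such that*
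$$|\mathcal X|\ge\sigma^{-1}L^{p/2-2p\eta-t-o(1)}.$$
*For $F\subseteq\mathcal X$, define*
$$s_F=\sum_{x\in F}\beta_x(\rho_{x,\Sigma_\sigma}-1),\qquad\beta_x=\frac{(2t\lambda/n)^{1/2}}{\|\rho_{x,\Sigma_\sigma}-1\|}.$$
*Then $nP_n\log(1+s_F)\ge\{t-o(1)\}|F|\lambda$, uniformly in $F$.*

*Proof.* Take the lattice points with $|x|\le L^{1/2-\eta}$. Delete those within $L^\eta$ of a proper subspace $(2I-\Sigma_\sigma)S_r$. At least $c\sigma^{-1}L^{p/2-2p\eta}$ remain.

For $\Sigma\preceq I$ and $m=(x+x')/2$, Gaussian integration gives
$$\int\frac{\phi(y;x,\Sigma)\phi(y;x',\Sigma)}{\phi(y)}\,dy=\frac{\exp\{m^T(2I-\Sigma)^{-1}m-(x-x')^T\Sigma^{-1}(x-x')/4\}}{\det\{\Sigma(2I-\Sigma)\}^{1/2}}.$$
The same formula holds on each $S_r$. For $x=x'$, passing to $S_r$ lowers the exponent by the squared distance from $x$ to $(2I-\Sigma)S_r$ in the metric $(2I-\Sigma)^{-1}$. Incomplete patterns therefore contribute a negligible fraction of $\|\rho_{x,\Sigma_\sigma}\|^2$. On complete records, distinct points have normalized inner product at most $Ce^{-L^{2\eta}/4}$. Also, $1/\|\rho_{x,\Sigma_\sigma}\|$ is negligible.

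The normalized functions $\rho_{x,\Sigma_\sigma}-1$ are thus orthonormal up to a negligible error. Their $L^4$ norms are at most $C\sigma^{-1}e^{C|x|^2}=n^{o(1)}$. By (T2), their images $Z_x$ under $\mathbb G_n$ are uniformly within $o(1)$ of independent standard normal variables.

Let $\mathcal X=\{x:Z_x\ge(2t\lambda)^{1/2}\}$. Binomial concentration gives the bound on its size. For $F\subseteq\mathcal X$, we have $nP_ns_F\ge2t\lambda|F|$ and $nP_ns_F^2\le\{2t+o(1)\}\lambda|F|$. Since $s_F\ge-o(1)$, we also have $\log(1+s_F)\ge s_F-\{1/2+o(1)\}s_F^2$. ∎

### B. Fits whose covariance is close to the true one

In this section, we consider a maximizer with $\Sigma=I-\Delta$ and $\delta\le\exp(-L^\kappa)$, where $\kappa\in(0,1)$ is fixed and $\eta<\kappa/5$. We use coordinates in which $\Delta$ is diagonal. The $D_i$ are as in Lemma A.2, so $D_i\le5L^{1-\kappa}$. Components of weight zero are assigned the mean $0$.

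Call a component *inner* if $|\mu_{gi}|\le L^\eta\sqrt{D_i}$ for all $i$, and *outer* otherwise. Inner means have norm at most $L^{1/2-\eta}$. Let $K$ be the number of inner components and $\beta$ the total outer weight. Write
$$\rho_{\hat f_G}=(1-\beta)(1+s+b_\Sigma),\qquad b_\Sigma=\sum_{\rm outer}\frac{\alpha_g\rho_{\mu_g,\Sigma}}{1-\beta}.$$
Thus $1+s$ corresponds to the normalized inner mixture. Let $b$ be $b_\Sigma$ with $\Sigma$ replaced by $I$, and put $w=b/(1+b)$. Finally, let $\xi_x(y)=\exp(x\cdot y-|x|^2)$. Then $\xi_x^2\phi$ is the $N(2x,I)$ density.

**Lemma B.1.**

*(a) Each outer component has $\alpha_g\le L^Cn^{-1/2}\exp\{-\min(|\mu_g|^2,N/4)/2\}$. In particular, $\sqrt n\beta$ is negligible.*

*(b) There is $q\in\mathcal V$ with mean zero and $\|q\|_\phi\le L^Cn^{-1/2}$ such that $s-\bar q=O(n^{-9})$, both in $L^2(P)$ and uniformly on $\mathcal O$.*

*(c) For every fixed $B$, there is a decomposition*
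$$q=q_0+\sum_{\rm inner}A_g\xi_{\mu_g}+e.$$
*Here $q_0$ is a polynomial of degree less than $4D_i$ in $y_i$ for each $i$, the $A_g$ are nonnegative, and*
$$\|q_0\|_\phi+\sum_gA_g\le L^{C(B)}n^{-1/2},\qquad\|e\|_\phi\le L^{-B}n^{-1/2}.$$

*(d) $P\psi(b)+P(b_\Sigma1_{\mathcal O^c})\le L^C/n$.*

*Proof.* Represent a function $\sum_jc_jH_j$ by the power series $\sum_jc_jz^j/\sqrt{j!}$. Then $\phi(\cdot\,;\mu,\Sigma)/\phi$ is represented by $\exp(z\cdot\mu-z^T\Delta z/2)$. Let $u(\mu)$ and $v$ be the sequences representing $e^{z\cdot\mu}$ and $e^{z^T\Delta z/2}$. They satisfy
$$u_j(\mu)=\mu^j/\sqrt{j!},\qquad|v_j|\le\prod_i|\delta_i|^{j_i/2}.$$
Truncate all sequences to $j\in\{0,\dots,N\}^p$. On truncated sequences, multiplication by $z_i^2$ has norm at most $N$. Multiplication by $e^{\pm z^T\Delta z/2}$ therefore differs from the identity by $O(\delta N)$.

For these $j$, we have $\int H_j^2\hat f_G\le3$. Indeed, on a ball of radius $C\sqrt L$, use $H_j^2\le n^{o(1)}$ and $\hat f_G\le2\phi+2(\hat f_G^{1/2}-\phi^{1/2})^2$. The complement contributes $o(1)$ by (T3) and Lemma A.1. Cauchy–Schwarz now gives $|\int H_j(\hat f_G-\phi)|\le Ch(\hat f_G)$, and hence
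$$\Big\|\sum_g\alpha_gu(\mu_g)-v\Big\|_{\ell^2}\le\varepsilon_n:=L^Cn^{-1/2}.\tag{2}$$
Suppose $j$ has even entries and $j_i\ge2D_i$ for some $i$. Then $|v_j|\le n^{-4}$, and every $u_j(\mu_g)$ is nonnegative. Therefore
$$\alpha_gu_j(\mu_g)\le2\varepsilon_n\quad\text{for every }g.\tag{3}$$

Fix $g$. The sequence $t_i(k)=|\mu_{gi}|^k/\sqrt{k!}$ is log-concave. Let $k_i$ maximize it among even integers in $[0,N]$, and put $M_g=\alpha_g\prod_it_i(k_i)$. Since $t_i(k)^2\le\sqrt2\,t_i(k-1)t_i(k+1)$, every entry of $\alpha_gu(\mu_g)$ is at most $CM_g$ in absolute value.

If $\mu_{gi}^2>2D_i$ for some $i$, then $k_i\ge2D_i$, so $M_g\le2\varepsilon_n$ by (3). This applies to all outer components. The truncated norm $\|u(\mu)\|_{\ell^2}^2$ increases along rays and is at least $e^{|\mu|^2}/2$ for $|\mu|^2\le N/4$. This proves (a).

Removing the outer terms from (2) shows that
$$q^*=(1-\beta)^{-1}\sum_{\rm inner}\alpha_gu(\mu_g)-v$$
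has norm at most $L^Cn^{-1/2}$. Let $q$ be the truncated Hermite expansion of $f_{\rm in}/\phi-1$, where $f_{\rm in}$ is the normalized inner mixture. Its coefficients differ from $q^*$ by $O(\delta N)\|q^*\|_{\ell^2}$.

For $d>N$, Cauchy's estimate on the polydisc of radius $\sqrt d\,L^\eta$ bounds the omitted coefficients of degree $d$ by $L^{-\eta d/2}$. Since $N\lambda/L\to\infty$, (T3) gives (b).

For (c), call an inner component *heavy* if $M_g>L^{B'}\varepsilon_n$, where $B'$ is large. For a heavy component and every $i$, (3) implies
$$k_i<2D_i,\qquad\mu_{gi}^2\le2D_i,\qquad t_i(2D_i)/t_i(k_i)\le2\varepsilon_n/M_g.$$
Log-concavity gives $t_i(k)/t_i(k_i)\le(2\varepsilon_n/M_g)^2$ for all $k\ge4D_i$. The entries of $\alpha_gu(\mu_g)$ with some $j_i\ge4D_i$ are thus at most $CL^{-B'}\varepsilon_n$.

Let $q_0$ collect the entries with all $j_i<4D_i$ of the heavy terms of $q^*$ and of $-v$. Put $A_g=0$ for heavy components. For the other inner components, put $A_g=\alpha_ge^{|\mu_g|^2/2}/(1-\beta)$, which is at most $L^{B'+C}n^{-1/2}$. This proves (c) when $B'$ is large enough.

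For (d), note that $b_\Sigma\le2|\rho_{\hat f_G}-1|+2\beta+|s|$ and $\psi(|x-1|)\le C(\sqrt x-1)^2$. Hence $P\psi(b_\Sigma)\le L^C/n$. Also, $P(\rho_{\hat f_G}1_{\mathcal O^c})\le2h(\hat f_G)^2+2P(\mathcal O^c)$. Finally, for any fixed $M$,
$$|b_\Sigma-b|\le C\delta L\,b\quad\text{on }\{|\Pi_RY|\le M\sqrt L\}.\tag{4}$$
For large $M$, both functions have integral $O(n^{-10})$ outside this set. This proves (d). ∎

The next lemma separates the contribution of the outer components, which is
$$\Lambda=n\log(1-\beta)+nP_n\log(1+b).$$

**Lemma B.2.**

*(a) $\ell_n(\hat f_G)\le\Lambda+nP_n\log(1+s)+o(1)$.*

*(b) Take $\sigma=1$ in Lemma A.3. Let $F\subseteq\mathcal X$ be at distance at least $L^\eta/2$ from all outer means. The mixture $f'$ with covariance $I$ and $\rho_{f'}=(1-\beta)(1+s_F+b)$ satisfies*
$$\ell_n(f')\ge\Lambda+nP_n\log(1+s_F)-o(1).$$

*Proof.* On $\mathcal O$, put
$$g=\log(1+s+b_\Sigma)-\log(1+b)-\log(1+s)=\log\Big(1+\frac d{1+s}\Big),$$
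where $d=-sw+(b_\Sigma-b)(1-w)$. Set $g=d=0$ elsewhere.

By Lemma B.1 and (T3), $\sup_{\mathcal O}|s|\le n^{-1/3}$ and $n\|w\|^2\le nP\psi(b)\le L^C$. By (4), $|d|\le(|s|+C\delta L)w$. Thus $\sqrt n\|g\|+\|g\|_\infty$ is negligible, and so is $n(P_n-P)g$ by (T1). Since $g=d+O(|sd|+d^2)$, the quantity $nP(g-d)$ is also negligible.

We have $P(b_\Sigma-b)=0$ and $bw=\psi(b)$. Hence (4) and Lemma B.1(d) show that $nP\{(b_\Sigma-b)(1-w)1_{\mathcal O}\}$ is negligible. Therefore
$$nP_ng=-nP(sw1_{\mathcal O})+o(1).\tag{5}$$
The same argument gives (5) with $(s,b_\Sigma)$ replaced by $(s_F,b)$.

For (a), insert the decomposition of Lemma B.1(c) in (5). The terms $A_g\xi_{\mu_g}$ are nonnegative, and $n\|e\|_\phi\|w\|\to0$ for large $B$. It remains to show that $nP(|\bar q_0|b1_{\mathcal O})\to0$.

Outer components with $|\mu_g|^2>N/4$ have total weight at most $L^Cn^{-1/2}e^{-N/8}$. They contribute negligibly, because $\sup_{\mathcal O}|\bar q_0|\le n^{-1/2}\exp(L^{1-\kappa/3})$.

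For any other outer component and any pattern $r$, put $x=\Pi_r\mu_g$. By Jensen's inequality and Lemma B.1(a), the contribution is at most
$$L^C\sqrt n\,e^{-|\mu_g-x|^2/2}\int|q_0|\xi_x\phi .$$
This is negligible if $|\mu_g-x|\ge L^\eta/2$. Otherwise, $|x_i|\ge L^\eta\sqrt{D_i}/2$ for some $i$. Split the integral at $|y_i|=|x_i|$. Cauchy–Schwarz and hypercontractivity in $y_i$ give
$$\int|q_0|\xi_x\phi\le\|q_0\|_\phi\big(e^{-x_i^2/4}+C^{D_i}e^{-x_i^2/8}\big),$$
so the contribution is again negligible.

For (b), it suffices to show that $n\sum_{x\in F}\beta_xP(\rho_xb1_{\mathcal O})\to0$. Components with $|\mu_g|^2>N/4$ are handled as before, since $\rho_x\le\exp(2L^{1-\eta})$ on $\mathcal O$. For the others, use Lemma B.1(a), the bound $\beta_x\le C(\lambda/n)^{1/2}e^{-|x|^2/2}$, and
$$P(\rho_x\rho_\mu)\le\sum_re^{\Pi_rx\cdot\Pi_r\mu}\le2^p\exp\{(|x|^2+|\mu|^2)/2-|x-\mu|^2/4\}.\qquad∎$$

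We bound the inner contribution by a union bound over linear spaces, as in Gaussian model selection (Birgé and Massart, 2001).

**Lemma B.3.** *We have $nP_n\log(1+s)\le8p\eta K\lambda$. If $\delta=O(n^{-c})$ for a fixed $c>0$, then also $nP_n\log(1+s)\le L^{3p\eta}$.*

*Proof.* The normalized inner mixture is within $n^{-2/5}$ of $\phi$ in $L^1$. Lemma A.2(b) therefore gives $\prod_iD_i\le CK$. By Lemma B.1(b) and (T2),
$$nP_n\log(1+s)\le\sqrt n\,\mathbb G_n\bar q-n\|\bar q\|^2/3+o(1).\tag{6}$$

Fix a deterministic partition of $\mathbb R^p$ into cubes of side $L^{-\eta}$. The function $\xi_x\sqrt\phi$ is a translate of $\sqrt\phi$, so each derivative of $x\mapsto\xi_x$ has an $L^2(\phi)$ norm independent of $x$. Expand each $\xi_{\mu_g}$ in Lemma B.1(c) about the centre of its cube, to a sufficiently high fixed order.

Next, replace the eigenbasis by a basis from a deterministic net of mesh $L^{-C}$. A rotation $T$ changes a unit polynomial in $\mathcal V$ by at most $CN\|T-I\|$. After projection on $\mathcal V$, we find that $q$ is within $2L^{-B}n^{-1/2}$ of a subspace $W\subseteq\mathcal V$ of dimension at most $CK$.

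The subspace is determined by the $D_i$, the basis, and a set of at most $K$ cubes. There are at most $L^{C_1}$ choices of the first two. The cubes meet the corresponding box with half-widths $2L^\eta\sqrt{D_i}$, and at most $CL^{2p\eta}K$ cubes do so. There are thus at most $(CL^{2p\eta})^K$ choices of the set.

If $K\ge C_1/\eta$, then $L^{C_1}\le L^{\eta K}$. If $K<C_1/\eta$, the $D_i$ are bounded. We then use all polynomials of a fixed degree and a ball of radius $CL^\eta$, so no basis or $D_i$ need be chosen. In both cases, $W$ belongs to a deterministic family of log-cardinality at most $(2p+1)\eta K\lambda+CK$.

Apply (T2) and the bound $\mathrm{pr}(\chi_d^2>2d+3x)\le e^{-x}$. Take $x$ equal to this log-cardinality plus $\eta K\lambda$, and sum over $K$. Simultaneously for all these spaces,
$$\sup_{q'\in W,\ \|\bar q'\|\le1}(\mathbb G_n\bar q')^2\le10p\eta K\lambda .$$
The operator norm of $q'\mapsto\mathbb G_n\bar q'$ on $\mathcal V$ is at most $L^p$, so the approximation error contributes $o(1)$ for large $B$. Maximizing the quadratic in (6) proves the first claim.

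If $\delta=O(n^{-c})$, the $D_i$ are bounded. One deterministic space of dimension $CL^{2p\eta}$, built from all cubes meeting a ball of radius $CL^\eta$, then suffices. Markov's inequality gives the second claim. ∎

### C. Proofs of Theorem 3.1, Corollary 3.2 and Proposition 4.1

*Proof of Theorem 3.1.* By Lemmas A.1 and A.2(a), Section B applies with $\kappa=\epsilon/2$. Take $\eta<\epsilon/(40p)$. Lemma A.3, with $\sigma=1$ and $t=\epsilon/2$, gives $|\mathcal X|\ge L^{1-3\epsilon/4}>2G$.

There is at least one inner component, because $\beta\to0$. Suppose $K\ge2$. Each outer mean is at distance less than $L^\eta/2$ from at most one point of $\mathcal X$. We can therefore choose $F$ in Lemma B.2(b) with $|F|=K-1$. The resulting mixture $f'$ has at most $G$ components. Lemmas A.3, B.2 and B.3 give
$$\ell_n(f')-\ell_n(\hat f_G)\ge\{\epsilon/2-o(1)\}(K-1)\lambda-8p\eta K\lambda-o(1)>0.$$
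This contradicts maximality, so $K=1$.

Every other component is outer. It therefore has positive weight and $L^\eta\le|\mu_g|\le C\sqrt L$. By Lemma B.1(a),
$$\beta\le L^Cn^{-1/2}\exp(-L^{2\eta}/2).\tag{7}$$
The coefficients of degrees one and two in Lemma B.1(b) give $|\mu_1|+\|\Delta\|\le L^Cn^{-1/2}$. The case $G=1$ gives the same bound for $(\tilde\mu,\tilde\Sigma-I)$.

Let $p_{ig}$ be the fitted posterior probability that record $i$ belongs to component $g$. Stationarity in the weights gives $\sum_ip_{ig}=n\alpha_g$, so $\sum_i(1-p_{i1})=n\beta$. Each component's score for its mean and covariance is $O(L)$ on the sample. Stationarity in $(\mu_1,\Sigma)$ thus implies that the average score of the single normal model at $(\mu_1,\Sigma)$ is $O(L\beta)$.

That score vanishes at $(\tilde\mu,\tilde\Sigma)$. Its derivative converges, uniformly on shrinking neighbourhoods of the true value, to minus the observed-data information matrix. This matrix is nonsingular by (A3). Hence
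$$|\mu_1-\tilde\mu|+\|\Sigma-\tilde\Sigma\|\le CL\beta.$$
Together with (7), this proves the theorem with $\gamma=\eta/2$. ∎

*Proof of Corollary 3.2.* The fitted conditional law for record $i$ is a mixture of conditional normal laws with weights $p_{ig}$. Each of these laws integrates $(1+|y|)^k$ to at most $L^C$. Replacing the mixture by its first component therefore changes $\bar U_G$ by at most $L^C\beta$.

Differentiating the conditional normal density shows that the remaining conditional expectation is $L^C$-Lipschitz in $(\mu_1,\Sigma)$. This holds uniformly over $U$ and over the sample. Theorem 3.1 completes the proof. ∎

*Proof of Proposition 4.1.* Now $\Delta=0$, so Lemma A.2(a) is not needed. The only other use of the bound on $G$ was to ensure $|\mathcal X|>2G$. Lemma A.3 gives $|\mathcal X|\ge L^{p/2-3\epsilon/4}$, which suffices. The last step uses the score for the mean alone. ∎

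### D. Proof of Theorem 3.3

We need an upper bound on $\Lambda$ with the correct leading constant. It must cover components so far out that the likelihood is not approximately quadratic.

**Lemma D.1.** *In the setting of Section B, for each fixed $t\in[0,p]$,*
$$\Lambda\le(t\lambda+C)\min(G,CL^{p/2+p\eta})+L^{p/2-t+C_p\eta},$$
*where $C_p$ depends only on $p$.*

*Proof.* Put $\Lambda^*(b)=nP_n\log(1+b)-nPb$. Since $Pb=\beta/(1-\beta)$ and $n\beta^2\to0$, we have $\Lambda\le\Lambda^*(b)+o(1)$.

Cover the ball of radius $C\sqrt L$ by $CL^{p/2+p\eta}$ disjoint deterministic cubes $Q$ of side $L^{-\eta}$, with centres $\mu_Q$. Let $b_Q$ be the part of $b$ whose means lie in $Q$. Subadditivity of $\log(1+x)$ gives $\Lambda^*(b)\le\sum_Q\Lambda^*(b_Q)$, and at most $G$ terms are nonzero.

*Step 1: localization.* For a pattern $r$, regard $b$ as a function on $S_r$, and let $\mathcal O_r\subseteq S_r$ be the ball defining $\mathcal O$. Jensen's inequality, (A3) and Lemma B.1(d) give $n\int\psi(b)\phi_r\le L^C$. The logarithm of the integrand has gradient $O(\sqrt L)$ near $\mathcal O_r$. Hence $n\phi_r\psi(b)\le L^A$ on $\mathcal O_r$, for a constant $A$.

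Fix $Q$. Call a pair $(\alpha,\mu)$ admissible if $\alpha>0$, $\mu\in Q$, and
$$m(y):=\log\{n\phi_r(y)\psi(\alpha\rho_\mu(y))\}\le A\lambda\quad\text{on }\mathcal O_r .$$
Every term of $b_Q$ is admissible. For a large constant $A'$, let $E_r$ be the set of $y\in\mathcal O_r$ at which $m(y)\ge-A'\lambda$ for some admissible pair. This set is deterministic.

We claim that $E_r$ has diameter $O(\sqrt\lambda)$. The map $x\mapsto\log\psi(e^x)$ is increasing, concave and 2-Lipschitz. In particular, $m(y)+|y|^2/2$ is concave. Take $y,y'\in E_r$, with witnessing pairs $(\alpha,\mu)$ and $(\alpha',\mu')$, and let $z$ be their midpoint.

The function $\log(\alpha\rho_\mu)-\log(\alpha'\rho_{\mu'})$ is affine with slope at most one. By symmetry, assume it is nonnegative at $z$. Then $m(y')\ge-A'\lambda-|y-y'|$, so
$$A\lambda\ge m(z)\ge-A'\lambda-|y-y'|/2+|y-y'|^2/8.$$
This proves the claim.

*Step 2: discretization.* If $E_r$ is nonempty, fix $y_r\in E_r$. On $E_r$,
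$$b_Q(y)=\theta_re^{\mu_Q\cdot(y-y_r)}\int e^{(\mu-\mu_Q)\cdot(y-y_r)}\,d\nu_r(\mu),$$
where $\theta_r=b_Q(y_r)$ and $\nu_r$ is a probability measure on $Q$. The integral is $1+O(\zeta)$, with $\zeta=L^{-\eta}\sqrt\lambda$.

Let $S(\theta)=\sup_{E_r}n\phi_r\psi(\theta e^{\mu_Q\cdot(y-y_r)})$, so that $S(\theta_r)\le4L^A$. If $E_r$ is empty or $S(\theta_r)<L^{-A'}$, set $b'=0$ on pattern $r$.

Otherwise, since $S(k\theta)\ge kS(\theta)$ for $k\ge1$, the number $\log\theta_r$ lies in a deterministic interval of length $O(\lambda)$. Round it down to $\log\theta_r'$ on a grid of mesh $L^{-\eta}$, so that $\theta_r/\theta_r'=1+O(\zeta)$ and
$$b':=\theta_r'e^{\mu_Q\cdot(y-y_r)}1_{E_r}\le b_Q .$$
The function $b'$, now defined on all patterns, belongs to a deterministic family $\mathcal F_Q$ of size at most $L^{2^p\eta+o(1)}$.

*Step 3: the discretization error.* Concavity and $b'\le b_Q$ give
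$$\Lambda^*(b_Q)\le\Lambda^*(b')+n(P_n-P)\Big\{\frac{b_Q-b'}{1+b'}1_{\mathcal O}\Big\}.\tag{8}$$
On $\mathcal O\cap\{b'=0\}$, we have $n\phi_r\psi(b_Q)\le4G^2L^{-A'}$. Since $n\phi_r\ge cL^{-p}$, this gives $b_Q^2\le L^{C-A'}/(n\phi_r)$ there. By (T1), this set contributes at most one to (8) if $A'$ is large.

On each remaining set $E_r$, put $w'=b'/(1+b')$ and $z=(y-y_r)/(C\sqrt\lambda)$, with $C$ so large that $|z|\le1$. The function in (8) equals $w'\sum_jd_jz^j$, where $|d_j|\le(C\zeta)^{\max(1,|j|)}$.

Let $\mathcal E(b')=nP\psi(b')$, which is at least $nPw'^2$. Bernstein's inequality gives, simultaneously over $Q,b',r$ and $j$,
$$n|(P_n-P)(w'z^j1_{R=r})|\le C\big[\{\mathcal E(b')(\lambda+|j|)\}^{1/2}+\lambda+|j|\big].$$
Summing the series yields
$$\Lambda^*(b_Q)\le C+Y_Q,\qquad Y_Q=\max_{b'\in\mathcal F_Q}\{\Lambda^*(b')+L^{-\eta}\mathcal E(b')\}.$$

*Step 4: summation.* For $x\ge0$, we have $1+(1-\eta)x-(1+x)^{1-\eta}\ge c_\eta\psi(x)$ with $c_\eta>0$. Independence therefore gives
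$$E\,e^{(1-\eta)\Lambda^*(b')}\le e^{-c_\eta\mathcal E(b')}.$$
It follows that $Ee^{(1-\eta)Y_Q}\le|\mathcal F_Q|$, and hence
$$E\sum_Q(Y_Q-t\lambda)_+\le L^{p/2+p\eta+2^p\eta-(1-\eta)t+o(1)}.$$
For each occupied cube, bound $Y_Q$ by $t\lambda+(Y_Q-t\lambda)_+$. Markov's inequality completes the proof. ∎

*Proof of Theorem 3.3.* Suppose a maximizer has $\|\hat\Sigma-\Sigma^o\|\le n^{-c}$. Section B applies with $\kappa=1/2$ and any sufficiently small $\eta$. Lemmas B.2(a), B.3 and D.1 give
$$\ell_n(\hat f_G)\le(t\lambda+C)\min(G,CL^{p/2+p\eta})+L^{p/2-t+C_p\eta}+2L^{3p\eta}.\tag{9}$$

We construct a better fit with covariance $\Sigma_\sigma$, where $\sigma=L^{1-a+\eta}\to0$. For a large constant $M$, place means on the first axis at spacing $\sigma/(M\sqrt L)$ in $[-M\sqrt L,M\sqrt L]$. Give them weights proportional to the $N(0,1-\sigma^2)$ density, and call the resulting mixture $f_*$. It has $O(L/\sigma)=o(G)$ components.

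Apply Poisson summation in $x$ to the univariate identity
$$\phi(x;0,1-\sigma^2)\,\phi(y_1;x,\sigma^2)=\phi(y_1;0,1)\,\phi\{x;(1-\sigma^2)y_1,\sigma^2(1-\sigma^2)\}.$$
This gives $f_*\ge(1-n^{-9})\phi$ on $\{|y_1|\le M\sqrt L/2\}$. Consequently, $\rho_{f_*}\ge1-n^{-8}$ on $\mathcal O$.

Now use Lemma A.3 with a parameter $t'$. For $F\subseteq\mathcal X$, the mixture
$$f_F=\Big(1-\sum_{x\in F}\beta_x\Big)f_*+\sum_{x\in F}\beta_x\phi(\cdot\,;x,\Sigma_\sigma)$$
satisfies
$$\ell_n(f_F)\ge\{t'-o(1)\}|F|\lambda-o(1),\qquad|\mathcal X|\ge L^{a+p/2-1-(2p+1)\eta-t'-o(1)}.$$

If $p\ge3$, take $t'=p/2-1-(2p+2)\eta$. Then $|\mathcal X|>G$, and we can spend all the remaining components on $F$. This gives $\ell_n(f_F)\ge\{t'-o(1)\}G\lambda$. In (9), take $t=(p/2-a)_++(C_p+1)\eta$, which gives $\ell_n(\hat f_G)\le\{t+o(1)\}G\lambda$. Since $(p/2-a)_+<p/2-1$, we have $t<t'$ for small $\eta$. This contradicts maximality.

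If $p=2$, take $t'=\eta$ and $|F|=\lfloor L^{a-7\eta}\rfloor$. Then $f_F$ has at most $G$ components, and $\ell_n(f_F)\ge L^{a-7\eta}$. With $t=0$, (9) gives $\ell_n(\hat f_G)\le L^{1+(C_2+3)\eta}$. Since $a>1$, this is again a contradiction for small $\eta$. ∎
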